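# Distributed Trace Ratio Optimization with Simultaneous Updates: Global Convergence Rates from a Random Start

Claude

*Autonomous unpublished manuscript*

***Abstract*—Trace ratio optimization (TRO) seeks $Q$ orthonormal spatial filters that maximize the ratio of the output powers of two signal classes. Its existing distributed solvers for wireless sensor networks update one node at a time and have only asymptotic guarantees. We study a single-loop algorithm in which all nodes update together, interleaving one power step with one update of the ratio. It runs on any connected topology with $Q$ channels per class and link direction. For exact, stationary covariance matrices, a sufficiently small constant step size and a Gaussian initialization, we prove that it approaches the global optimum at an explicit rate. No eigengap, injected noise or restart is needed. Let $M$ be the number of sensors and $\kappa$ the condition number of the denominator covariance matrix. At the largest step size covered, normalized accuracy $\epsilon$ is reached with probability $1-\delta$ after $O_\vartheta\big(Q\kappa(\kappa/\epsilon)^p(Q\kappa^2+\log(M/\delta))\big)$ iterations, where $p=1+\vartheta+C\min\{Q-1,\kappa-1\}$, $\vartheta\in(0,1]$ is arbitrary and $C$ is absolute. For fixed $Q$, $\kappa$ and $\epsilon$, this is logarithmic in the network size, whereas sequential updating can require linearly many iterations. Under an eigengap, convergence becomes linear.**

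***Index Terms*—Trace Ratio Optimization, Distributed Optimization, Simultaneous Updating, Random Initialization, Saddle Points, Wireless Sensor Networks**

## I. Introduction

Given two positive definite covariance matrices $R_{\mathbf{yy}},R_{\mathbf{vv}}\in\mathbb R^{M\times M}$ and $1\le Q<M$, the trace ratio optimization (TRO) problem is

$$\underset{X\in\mathcal S}{\text{maximize}}\ \ \varrho(X)\triangleq\frac{\operatorname{tr}(X^TR_{\mathbf{yy}}X)}{\operatorname{tr}(X^TR_{\mathbf{vv}}X)},\qquad \mathcal S\triangleq\{X\in\mathbb R^{M\times Q}:X^TX=I_Q\}.\tag{1}$$

Its solution is an orthonormal filter bank that discriminates between two signal classes. For $Q>1$, it is in general not given by a generalized eigenvalue decomposition [2], [3].

Musluoglu and Bertrand [1] introduced the distributed TRO (DTRO) algorithm for wireless sensor networks (WSNs), in which the covariance matrices are unknown and nodes exchange only $Q$-channel signals. Their central design choice is to *interleave* the updates of the ratio with those of an eigensolver, so that the algorithm runs on a single time scale. The approach was extended to general spatial filtering problems [4], fractional programs [5] and inexact local solvers [6]. These algorithms let one node update per iteration, and their convergence results are asymptotic.

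This leaves two questions. The first is posed in the conclusion of [1]: can several nodes update at once, and is this much faster? The second is how long an interleaved iteration takes to find the global optimum. As noted in [1], the theory of the underlying eigensolver does not apply, because the eigenvalue problem changes in every iteration.

The second question is difficult even without a network, since (1) has many saddle points. Randomly initialized gradient methods avoid strict saddles almost surely [7], but can take exponential time to do so [8]. General polynomial bounds rely on injected noise [9]. For generalized eigenvalue problems, the available results include rates from restricted starting points [10], [11], almost sure global convergence without a global rate [12], and guarantees based on fresh randomness [13], [14] or nested solvers [15]. The random-start analysis of the power method [16] does not carry over, because the matrices applied in successive iterations do not commute and depend on the initial point.

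In this paper, we analyze the simplest interleaved iteration,

$$X^{i+1}=\operatorname{orth}\big(X^i+\mu(R_{\mathbf{yy}}-\varrho(X^i)R_{\mathbf{vv}})X^i\big),\qquad \operatorname{orth}(Y)\triangleq Y(Y^TY)^{-1/2}.\tag{2}$$

For $Q=1$, this is a fixed-step form of the gradient method of Hestenes and Karush [17]. For every $Q$, all nodes of a WSN can carry it out simultaneously. We prove that, for a small constant step size, (2) solves (1) from a Gaussian start in a number of iterations that is logarithmic in $M$. The bound is polynomial in the accuracy and the conditioning for each fixed $Q$. It is also polynomial in the accuracy and $Q$ for each fixed condition number. To our knowledge, it is the first global iteration bound for a single-loop TRO method whose only randomness is its initialization.

Section II reviews the TRO problem. Section III describes the algorithm and states the main theorem. Section IV compares it with sequential updating, and Section V discusses its cost. The proofs are in the appendices.

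We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral (or operator) and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. Superscript $i$ denotes the iteration and subscript $k$ the node. The symbols $c,C$ denote positive absolute constants, and $C$ may change from line to line.

## II. The Trace Ratio Optimization Problem

### A. The Auxiliary Function

Let $\rho^*$ be the optimal value of (1), and let

$$f(\rho)\triangleq\max_{X\in\mathcal S}\operatorname{tr}\big(X^T(R_{\mathbf{yy}}-\rho R_{\mathbf{vv}})X\big),\qquad\rho\in\mathbb R.$$

This is the sum of the $Q$ largest eigenvalues of $R_{\mathbf{yy}}-\rho R_{\mathbf{vv}}$. The function $f$ is convex and decreasing, and its only root is $\rho^*$. The centralized algorithm [2], [3] alternates between computing the dominant eigenspace of $R_{\mathbf{yy}}-\rho R_{\mathbf{vv}}$ and resetting $\rho$ to the ratio that this eigenspace attains. Iteration (2) replaces the eigenspace computation by one shifted power step.

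### B. Problem Parameters

Our bounds involve

$$\bar\rho\triangleq\lambda_{\max}(R_{\mathbf{vv}}^{-1}R_{\mathbf{yy}}),\qquad \kappa\triangleq\frac{\lambda_{\max}(R_{\mathbf{vv}})}{\lambda_{\min}(R_{\mathbf{vv}})},\qquad h\triangleq\mu\bar\rho\,\|R_{\mathbf{vv}}\|_2 ,$$

where $h$ is the normalized step size. We measure errors relative to $\bar\rho$. A filter bank containing the dominant generalized eigenvector shows that $\bar\rho/(Q\kappa)\le\rho^*\le\bar\rho$, so our results also bound the error relative to $\rho^*$.

## III. Simultaneous DTRO Algorithm (S-DTRO)

### A. WSN Formulation

We use the setting of [1]. Node $k\in\{1,\dots,K\}$ of a connected network observes zero-mean $M_k$-channel signals $\mathbf y_k$ and $\mathbf v_k$, with $\sum_kM_k=M$. The stacked signals $\mathbf y$ and $\mathbf v$ have covariance matrices $R_{\mathbf{yy}}$ and $R_{\mathbf{vv}}$. Node $k$ stores the block $X_k\in\mathbb R^{M_k\times Q}$ of $X$.

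Each iteration uses a new window of $N$ samples. As in the analysis of [1], we assume stationarity and identify window averages with expectations.

### B. Algorithm Description

The filter output $\widehat{\mathbf y}=\sum_kX_k^T\mathbf y_k$ can be summed along a spanning tree and returned to all nodes [1, Sec. IV-A]. Block $k$ of $R_{\mathbf{yy}}X$ equals $\mathbb E[\mathbf y_k\widehat{\mathbf y}^T]$, so every node obtains its own block from the same signal. This observation is familiar from distributed principal component analysis [18].

**Algorithm 1: Simultaneous DTRO (S-DTRO)**

Each node draws $Y_k$ with independent standard Gaussian entries. For $i=0,1,\dots$, using any spanning tree:

1) The network computes $\sum_lY_l^TY_l$, and every node sets $X_k^i=Y_k(\sum_lY_l^TY_l)^{-1/2}$.
2) The network computes $N$ samples of $\widehat{\mathbf y}^i=\sum_kX_k^{iT}\mathbf y_k$ and $\widehat{\mathbf v}^i=\sum_kX_k^{iT}\mathbf v_k$.
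3) Every node computes $\rho^i=\mathbb E\|\widehat{\mathbf y}^i\|^2/\mathbb E\|\widehat{\mathbf v}^i\|^2$.
4) Every node sets $Y_k=X_k^i+\mu\big(\mathbb E[\mathbf y_k\widehat{\mathbf y}^{iT}]-\rho^i\,\mathbb E[\mathbf v_k\widehat{\mathbf v}^{iT}]\big)$.

The stacked iterates satisfy (2), with $\rho^i=\varrho(X^i)$. They do not depend on the topology or on the choice of trees. Unlike in [1], a node takes a power step instead of solving a local eigenvalue problem.

### C. Convergence of the S-DTRO Algorithm

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds. Let $\vartheta\in(0,1]$, $\delta\in(0,1/2]$ and $0<h\le c\vartheta/(Q\kappa)$. With probability at least $1-\delta$ over the initialization, for every $\epsilon\in(0,1/2]$,*

$$\rho^*-\rho^i\le\epsilon\bar\rho\qquad\text{for all}\quad i\ge T(\epsilon)\triangleq\frac{C_\vartheta}{h}\Big(\frac\kappa\epsilon\Big)^{p}\Big(Q\kappa^2+\log\frac M\delta\Big),\tag{3}$$

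*where $C_\vartheta$ depends only on $\vartheta$, and*

$$p=1+\vartheta+C\min\{Q-1,\kappa-1\}.$$

*In particular, $\rho^i\to\rho^*$ almost surely.*

*Proof.* See Appendix A. □

The theorem applies to every pair of positive definite matrices. It allows repeated eigenvalues, non-isolated saddle points and rank-deficient blocks $X_k$. The exponent is $1+\vartheta$ when $Q=1$ or $\kappa=1$, which are the two settings in which (1) is always an eigenvalue problem.

The proof compares two estimates of the derivative of $X^n$ with respect to $X^0$.

First, a trajectory that remains suboptimal must have a large derivative (Lemma 3). We follow a Rayleigh quotient of the adjoint iteration backwards in time, in the spirit of the logarithmic convexity method of Agmon and Nirenberg [19]. The dependence of $\rho^i$ on $X^i$ lowers this quotient, but the growth of $\rho^i$ compensates for that loss. For $Q>1$, there is a further loss because the columns of $X$ respond differently to a change of $\rho$. This is the source of the last term in $p$.

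Second, the derivative is unlikely to be large (Lemma 4). We adapt Yomdin's idea of subdividing a curve according to its Taylor polynomials [20]. An expensive subdivision forces some initial points to move, and an ascent method can afford only limited movement.

**Corollary 1.** *In the setting of Theorem 1, suppose that the $Q$-th and $(Q+1)$-th largest eigenvalues of $R_{\mathbf{yy}}-\rho^*R_{\mathbf{vv}}$ differ by $\eta\bar\rho\|R_{\mathbf{vv}}\|_2>0$. Let $X^*$ solve (1). On the event of Theorem 1, for all $i\ge T(\eta/(8Q))$,*

$$\rho^*-\rho^{i+1}\le\Big(1-\frac{\eta h}{2\kappa}\Big)(\rho^*-\rho^i),\qquad \|X^iX^{iT}-X^*X^{*T}\|^2\le\frac{2Q}{\eta}\cdot\frac{\rho^*-\rho^i}{\bar\rho}.$$

*Proof.* See Appendix B. □

## IV. Comparison with Sequential Updating

The next result shows that the factors $\log M$ and $1/(h\epsilon)$ in (3) cannot be removed. It also shows that simultaneous updating can be exponentially faster in the number of nodes.

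**Proposition 1.** *Let $R_{\mathbf{vv}}=I$ and $U\in\mathcal S$, and use the Gaussian initialization of Algorithm 1.*

*(a) Let $R_{\mathbf{yy}}=I+4\epsilon UU^T$, with $\epsilon\le1/8$ and $h\le1/4$. With probability at least $0.9$, S-DTRO needs at least $c\log(M/(20Q))/(h\epsilon)$ iterations to achieve $\rho^*-\rho^i\le\epsilon\bar\rho$.*

*(b) Let $R_{\mathbf{yy}}=I+UU^T$, $M_k=40Q$ and $U_k^TU_k=I_Q/K$ for all $k$, so that $\rho^*=2$. With probability at least $0.9$, the sequential algorithms of [1] satisfy $\varrho(X^i)\le1.5$ for all $i\le K/4$, for every topology and update order. With the same probability, S-DTRO with $h=c/Q$ reaches $\varrho(X^i)\ge1.9$ in $O(Q(Q+\log K))$ iterations.*

*Proof.* See Appendix B. □

This is not a claim that S-DTRO is faster on every instance. For example, $\kappa$ grows with $K$ when an interferer reaches all nodes, and the exact local solves of [1] may then be preferable.

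## V. Communication and Computational Aspects

In each iteration, every tree link carries $N$ samples of two $Q$-channel signals and one $Q\times Q$ matrix in each direction. This is at most twice the signal traffic of topology-independent DTRO. It is the same traffic when every node needs the filter output [1, Sec. IV-A].

Apart from adding the received signals, node $k$ performs $O(M_kQN+M_kQ^2+Q^3)$ operations. It does not estimate an $M_k\times M_k$ covariance matrix. Choosing $\mu$ requires an upper bound on $\kappa\bar\rho\|R_{\mathbf{vv}}\|_2$.

## VI. Conclusion and Future Work

We have shown that all nodes can update simultaneously in an interleaved TRO algorithm, with global convergence from a random start. For exact statistics, a small step size, and fixed accuracy, conditioning and number of filters, the iteration count is logarithmic in the number of sensors on every connected topology.

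We do not know whether the term $\min\{Q-1,\kappa-1\}$ in the exponent is necessary. Finite-window estimation errors, time-varying statistics and delayed updates are not covered by our analysis.

## Appendix A: Proof of Theorem 1

### A. Normalization and One-Step Estimates

Set $A=\mu R_{\mathbf{yy}}$ and $B=\mu\bar\rho R_{\mathbf{vv}}$. From now on, $\varrho$, $\rho^*$ and $f$ refer to the pair $(A,B)$. This divides all ratios by $\bar\rho$ and leaves the iterates unchanged. We have

$$0\prec A\preceq B,\qquad (h/\kappa)I\preceq B\preceq hI,\qquad 0<\varrho\le1 .$$

Throughout, $Q\kappa h\le c$. The constant $c$ is chosen last, and the other constants do not depend on it.

For $X\in\mathcal S$, put $\rho=\varrho(X)$ and

$$\begin{aligned}
&\Pi=XX^T,\quad H=A-\rho B,\quad W=I+H,\quad \Lambda=X^THX,\quad D=I+\Lambda,\\
&G=HX-X\Lambda,\quad g=\|G\|,\quad b=\operatorname{tr}(X^TBX).
\end{aligned}$$

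Then $\operatorname{tr}\Lambda=0$, $X^TG=0$, $-B\preceq H\preceq B$, $g\le\sqrt Qh$ and $Qh/\kappa\le b\le Qh$. The next iterate is

$$X_+=WXS^{-1},\qquad S=(X^TW^2X)^{1/2}=(D^2+G^TG)^{1/2},\qquad\|S-I\|_2\le h.$$

A subscript $+$ denotes a quantity evaluated at $X_+$, and a subscript $i$ one evaluated at $X^i$. Let $d=\rho_+-\rho$. Finally, define

$$\gamma\triangleq\max\Big\{0,\ \max_{\|y\|=1,\,X^Ty=0}y^THy-\lambda_{\min}(\Lambda)\Big\}\le2h .$$

This is the largest gain in $\operatorname{tr}(X^THX)$ from exchanging one direction of $X$ for a direction orthogonal to $X$.

**Lemma 1.** *The following estimates hold.*

*(i) $\|S-D\|_*\le g^2$, $\|X_+-X\|\le2g$ and $\|B^{1/2}(X_+-X)\|\le Ch\sqrt b$. Hence $b_+=(1+O(h))b$.*

*(ii) $b_+d=(2+O(h))g^2$. In particular, $d\ge0$ and $g^2\le b_+d\le Qhd$.*

*(iii) $\|\Lambda_+-\Lambda-2G^TG+dX^TBX\|_2\le CQh^2d$.*

*Proof.* Since $S(S-D)+(S-D)D=G^TG$, we have $S-D=\int_0^\infty e^{-tS}G^TGe^{-tD}dt$. This gives the first bound. The second follows from $X_+=(XD+G)S^{-1}$.

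For the third, write $X_+-X=X(S^{-1}-I)+HXS^{-1}$. Since $H=B^{1/2}\widetilde HB^{1/2}$ with $\|\widetilde H\|_2\le1$, we have $\|B^{1/2}HX\|\le h\sqrt b$, which proves the bound. The same expression gives $\|X_+-X\|_2\le Ch$.

Next,

$$X_+^THX_+=S^{-1}\big(D\Lambda D+DG^TG+G^TGD+G^THG\big)S^{-1}=\Lambda+2G^TG+O(hg^2),$$

with the error measured in nuclear norm. The trace of the left-hand side is $b_+d$, which proves (ii). For (iii), use $\Lambda_+=X_+^THX_+-dX_+^TBX_+$ and $\|X_+^TBX_+-X^TBX\|_2\le Ch^2$. □

### B. Complex Perturbations

The iteration depends only on the column space of $X$. We extend it to complex subspaces, keeping ordinary transposes in all algebraic formulas and Hermitian norms in all estimates. A matrix $Z$ with $Z^TZ$ invertible is represented by the projector $\Pi'=Z(Z^TZ)^{-1}Z^T$. Its ratio is $\rho'=\operatorname{tr}(A\Pi')/\operatorname{tr}(B\Pi')$, and it is mapped to the column space of $(I+A-\rho'B)Z$. This map is holomorphic wherever it is defined.

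Near a real $X$, we use the coordinates $Z=X+\Delta$ with $X^T\Delta=0$. They are given by $\Delta=(I-\Pi)\Pi'X(X^T\Pi'X)^{-1}$. Since $\Pi'-\Pi=\Delta X^T+X\Delta^T+O(\|\Delta\|^2)$, the norms $\|\Delta\|$ and $\|\Pi'-\Pi\|$ differ by a factor of at most $2$ when either is below a small absolute constant.

**Lemma 2.** *Let $w=c_1/\kappa$, with $c_1$ a sufficiently small absolute constant. If $\|\Delta\|\le w$, then the image of $X+\Delta$ is defined, and its coordinate $\Delta_+$ at $X_+$ satisfies*

$$\|\Delta_+\|\le e^{\tau}\|\Delta\|,\qquad \tau\triangleq C(\gamma+\kappa g)\le1 .$$

*The derivative at $\Delta=0$, applied to a real $\Delta$, is*

$$J\Delta=(I-\Pi_+)\Big(W\Delta-\frac2b\langle G,\Delta\rangle BX\Big)S^{-1}.\tag{4}$$

*Proof.* Assume $\Delta\ne0$. Let $\sigma=\lambda_{\min}(\Lambda)$ and

$$E_1=(I-\Pi)\big((\sigma+\gamma)I-H\big)(I-\Pi)\succeq0,\qquad E_2=\Lambda-\sigma I\succeq0,$$

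and put $E=\|E_1^{1/2}\Delta\|^2+\|\Delta E_2^{1/2}\|^2$.

We first bound $\rho'-\rho=\operatorname{tr}(H\Pi')/\operatorname{tr}(B\Pi')$. With $F=(I+\Delta^T\Delta)^{-1}$, the identity $\operatorname{tr}\Lambda=0$ gives

$$\operatorname{tr}(H\Pi')=\operatorname{tr}\Big[F\big(G^T\Delta+\Delta^TG+\gamma\Delta^T\Delta-\Delta^TE_1\Delta-\Delta^T\Delta E_2\big)\Big].\tag{5}$$

Using $F\Delta^T=\Delta^T(I+\Delta\Delta^T)^{-1}$ for the last term, we see that the last two terms contribute at most $2E$ in modulus. Moreover, $|\operatorname{tr}(B\Pi')-b|\le Ch\sqrt Q\|\Delta\|\le b/2$. Therefore

$$\sqrt Qh\,|\rho'-\rho|\le\xi\triangleq C\kappa\big(g\|\Delta\|+\gamma\|\Delta\|^2+E\big).\tag{6}$$

Since $E\le Ch\|\Delta\|^2$, we have $\xi\le\|\Delta\|$.

Let $W'=W-(\rho'-\rho)B$. Because $(I-\Pi_+)WX=0$,

$$\Delta_+=(I-\Pi_+)\big(W\Delta-(\rho'-\rho)BZ\big)(X_+^TW'Z)^{-1},$$

where

$$X_+^TW'Z=S+S^{-1}(DG^T+G^TW)\Delta-(\rho'-\rho)X_+^TBZ=D+O(g+\xi)$$

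in spectral norm. This matrix is invertible. Linearizing these formulas and (5) gives (4). They also give

$$\|\Delta_+\|\le\|(I-\Pi)W\Delta D^{-1}\|+Cg\|\Delta\|+C\xi,\tag{7}$$

where we used $X^TW\Delta=G^T\Delta$.

Choose eigenbases of $\Lambda$ and of the compression of $H$ to the orthogonal complement of $X$. If $\lambda$ and $s$ are corresponding eigenvalues, put $u=s-\lambda\le\gamma$. The map $\Delta\mapsto(I-\Pi)W\Delta D^{-1}$ multiplies the associated entry of $\Delta$ by $1+u/(1+\lambda)$, and that entry has weight $\gamma-u$ in $E$. For small $h$,

$$\Big(1+\frac u{1+\lambda}\Big)^2\le1+u+2\gamma=1+3\gamma-(\gamma-u).$$

The first term on the right of (7) is thus at most $(1+\frac32\gamma)\|\Delta\|-E/(2\|\Delta\|)$. For small $c_1$, the negative part absorbs the term $C\kappa E$ in $C\xi$. The remaining terms are at most $C(\gamma+\kappa g)\|\Delta\|$. □

Iterating Lemma 2 gives the following statement for any real trajectory $(\Pi_j)$ and any complex projector $\Pi_i'$:

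$$\|\Pi_i'-\Pi_i\|\le r,\quad 4re^{\sum_{j=i}^{n-1}\tau_j}\le w\quad\Longrightarrow\quad\|\Pi_n'-\Pi_n\|\le4re^{\sum_{j=i}^{n-1}\tau_j}.\tag{8}$$

All the intermediate iterates are then defined and depend holomorphically on $\Pi_i'$.

### C. Suboptimal Trajectories Are Sensitive

Let $\mathcal J_n=J_{n-1}\cdots J_0$ be the derivative of the first $n$ iterations, and let $L_n=\sum_{i<n}g_i$. For a sufficiently large absolute constant $C_1$, define

$$\beta\triangleq\begin{cases}0,&Q=1,\\ \|X^TBX\|_2-h/\kappa+C_1Qh^2,&Q>1.\end{cases}$$

We choose $c$ so that $C_1Qh^2\le h/\kappa$. Then

$$0\le\beta\le\min\{h,b\},\qquad\beta\le(\kappa-1+C_1Q\kappa h)\,h/\kappa.\tag{9}$$

**Lemma 3.** *For every trajectory and every $n$ with $\gamma_n>0$,*

$$\log\|\mathcal J_n\|_2\ge\frac{n\gamma_n}2-2\sum_{i<n}i\beta_id_i-C\kappa L_n .$$

*Proof.* On $\mathbb R^{M\times Q}$, define the self-adjoint operator $\mathcal WP=WPD^{-1}$. It satisfies $\|\mathcal W-I\|_2\le3h$. Let

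$$\omega(P)=\langle P,\mathcal WP\rangle/\|P\|^2 .$$

Take $P_+\ne0$ with $X_+^TP_+=0$, and put $U=P_+S^{-1}D$. We scale $P_+$ so that $\|U\|=1$. By (4), the adjoint of $J$ maps $P_+$ to

$$P=\mathcal WU-2\alpha G,\qquad\alpha=\langle UD^{-1},BX\rangle/b .$$

Indeed, $X^TP=0$ because $X^TWP_+=SX_+^TP_+=0$. Note that $\alpha^2b\le Ch$. We claim that

$$\omega(P)\ge\omega_+(P_+)-\beta d,\qquad\|P\|\ge\big(\omega_+(P_+)-C\kappa g\big)\|P_+\|.\tag{10}$$

*Step 1: change of operator.* By Lemma 1, $\|U-P_+\|\le Cg^2$, so $\omega_+(U)=\omega_+(P_+)+O(hg^2)$. Also,

$$\mathcal WU-\mathcal W_+U=dBUD^{-1}+W_+UD^{-1}(\Lambda_+-\Lambda)D_+^{-1},$$

and $\|\Lambda_+-\Lambda\|_2\le CQhd$. Consequently,

$$\omega(U)=\omega_+(P_+)+d\langle U,BU\rangle+\langle U,U(\Lambda_+-\Lambda)\rangle+O(Qh^2d).\tag{11}$$

For $Q=1$, the third term vanishes, since $\Lambda=\Lambda_+=0$. For $Q>1$, Lemma 1(iii) shows that it is at least $-d\|X^TBX\|_2-CQh^2d$.

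*Step 2: effect of the feedback term $2\alpha G$.* For $t>0$, write $P=tU+V$ with $V=(\mathcal W-t)U-2\alpha G$. Expanding and minimizing over $V$ gives

$$\begin{aligned}
\langle P,(\mathcal W-t)P\rangle&=t^2(\omega(U)-t)+\langle V,(\mathcal W+t)V\rangle+4t\alpha\langle G,V\rangle\\
&\ge t^2\Big(\omega(U)-t-4\alpha^2\langle G,(\mathcal W+t)^{-1}G\rangle\Big).
\end{aligned}$$

Since $\alpha^2g^2\le Chd\le Ch$, the choice $t=\omega(U)-(2+Ch)\alpha^2g^2$ satisfies $t=1+O(h)$ and makes the last expression nonnegative. By Lemma 1, it follows that

$$\omega(P)\ge\omega(U)-(1+Ch)\,\alpha^2b\,d .\tag{12}$$

Here $P\neq0$ by the norm estimate in Step 3.

*Step 3: compensation.* Lemma 1(i) gives $|\langle UD^{-1},BX\rangle-\langle U,BX_+\rangle|\le Ch\sqrt{hb}$. Hence

$$(1+Ch)\alpha^2b\le\langle U,BX_+\rangle^2/b_++Ch^2 .$$

Since $X_+^TU=0$,

$$\langle U,BU\rangle-\frac{\langle U,BX_+\rangle^2}{b_+}=\min_{s\in\mathbb R}\|B^{1/2}(U-sX_+)\|^2\ge\frac h\kappa .$$

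Adding (11) and (12) now proves the first inequality in (10).

For the second, we have $\|P\|\ge\omega(U)-2|\alpha|g$, with $|\alpha|\le C\sqrt\kappa$ and $\|P_+\|=1+O(g^2)$. By (11), $\omega(U)\ge\omega_+(P_+)-CQhd$. Finally, $Qhd\le C\kappa g^2\le Cg$. This proves (10).

*Step 4: backward iteration.* Let $y$ attain the maximum in the definition of $\gamma_n$, and let $x$ be a unit eigenvector for $\lambda_{\min}(\Lambda_n)$. Start from $P_n=yx^T$ and apply the adjoints to obtain $P_{n-1},\dots,P_0$. We have

$$\omega_n(P_n)=1+\gamma_n/(1+\lambda_{\min}(\Lambda_n)),$$

so $\log\omega_n(P_n)\ge\gamma_n/2$. All the quotients lie in $[1/2,2]$. By (10),

$$\log\frac{\|P_j\|}{\|P_{j+1}\|}\ge\frac{\gamma_n}2-2\sum_{i=j+1}^{n-1}\beta_id_i-C\kappa g_j .$$

Summing over $j<n$ and using $\|\mathcal J_n\|_2\ge\|P_0\|$ completes the proof. □

### D. Random Trajectories Are Not Sensitive

**Lemma 4.** *Fix an integer $\ell\ge3$. With probability at least $1-\delta$, for all $n$,*

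$$\log\|\mathcal J_n\|_2\le C\frac{\log\ell}{\ell}\sum_{i<n}\gamma_i+e^{C\ell}\Big(\kappa L_n+\log\frac{M\kappa}\delta\Big).$$

*Proof.* We first consider trajectories $\Pi_i(s)$ indexed by a real parameter $s$. For an interval $\mathcal I$, let $\mathbb D(\mathcal I)$ be the complex disc of radius $2|\mathcal I|$ around its midpoint. Call $(\mathcal I,i)$ *$r$-small* if $\Pi_i$ extends holomorphically to $\mathbb D(\mathcal I)$ and its image there has diameter at most $r$. Put $m=we^{-\ell-1}/8$.

*Step 1: one block of iterations.* Suppose $(\mathcal I,i)$ is $m$-small. Let $i'$ be the first time at which

$$\sum_{j=i}^{i'-1}\tau_j(s)\ge\ell\qquad\text{for every }s\in\mathcal I,$$

with $i'=\infty$ if there is none. For each finite $n\in[i,i']$, some $s\in\mathcal I$ has $\sum_{j=i}^{n-1}\tau_j(s)\le\ell+1$. Applying (8) along that trajectory shows that $(\mathcal I,n)$ is $w$-small. By Cauchy's estimate,

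$$\|\partial_z\Pi_n(z)\|\le w/|\mathcal I|\tag{13}$$

whenever $z$ is within distance $|\mathcal I|$ of the midpoint.

*Step 2: subdivision.* If $i'<\infty$, we split $\mathcal I$ into equal pieces that are $m$-small at time $i'$. There are two cases.

Call the block *active* if $\|\Pi_{i'}(s)-\Pi_i(s)\|>3m$ for some $s\in\mathcal I$. By (13), $N_1=\lceil4w/m\rceil\le Ce^\ell$ pieces suffice. We mark one piece containing such an $s$. Every trajectory in the marked piece moves by at least $m$ between times $i$ and $i'$.

If the block is not active, $N_2=\lceil C\ell^2\rceil$ pieces suffice. To see this, rescale $\mathcal I$ to $[-1,1]$ and let $\psi(z)=\Pi_{i'}(z)-\Pi_i(0)$. Then $\|\psi\|\le2w$ on $|z|<4$ and $\|\psi\|\le4m$ on $[-1,1]$. The Taylor polynomial of $\psi$ of degree $4\ell$ approximates it on $|z|\le2$ to within $2w\,2^{-4\ell}\le m$. This polynomial is therefore bounded by $5m$ on $[-1,1]$.

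Bernstein's inequality states that a polynomial of degree $q$ bounded by $1$ on $[-1,1]$ is bounded by $|z+\sqrt{z^2-1}|^q$ elsewhere, with the branch of modulus at least $1$. Applied to unit linear functionals of the Taylor polynomial, it gives $\|\psi\|\le Cm$ within distance $(4\ell)^{-2}$ of $[-1,1]$. Cauchy's estimate gives $\|\partial_z\psi\|\le Cm\ell^2$ within half that distance. This proves that $N_2$ pieces suffice.

*Step 3: counting the active blocks.* Suppose $(\mathcal I_0,0)$ is $m$-small, and let $s$ be uniform on $\mathcal I_0$. Repeating Steps 1 and 2 on the piece containing $s$ produces nested intervals $\mathcal I_j$ and times $i_j$. Among the first $j$ blocks, let $a_j$ be the number of active ones. Let $v_j$ be the number in which $s$ falls in the marked piece.

Given the preceding intervals, $s$ is uniform on $\mathcal I_j$, and it is determined whether the next block is active. Hence

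$$e^{-v_j}\big(1-(1-e^{-1})/N_1\big)^{-a_j}$$

is a nonnegative martingale with mean $1$. We stop it if a block never ends. By the maximal inequality, with probability at least $1-\delta'$,

$$a_j\le2N_1\big(v_j+\log(1/\delta')\big)\qquad\text{for all }j.$$

Now let $i_j\le n\le i_{j+1}$. By the definition of a block, $j\le\ell^{-1}\sum_{i<n}\tau_i(s)$. By Lemma 1, $\|\Pi_{i+1}-\Pi_i\|\le4g_i$, so $v_j\le4L_n(s)/m$. Using (13), we obtain

$$\begin{aligned}
\log\big(|\mathcal I_0|\,\|\partial_s\Pi_n(s)\|\big)&\le j\log N_2+a_j\log N_1\\
&\le C\frac{\log\ell}\ell\sum_{i<n}\gamma_i+e^{C\ell}\Big(\kappa L_n+\log\frac1{\delta'}\Big).
\end{aligned}\tag{14}$$

*Step 4: Gaussian initialization.* Write $X^0=\operatorname{orth}(Y)$ with $Y$ standard Gaussian, and put $\zeta=4M^2/\delta$. Let $\mathcal G$ be the event that all entries of $Y$ are at most $\zeta$ in modulus and $\sigma_{\min}(Y)\ge1/\zeta$.

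The first condition fails with probability at most $\delta/4$. For the second, consider the top $Q\times Q$ block of $Y$. The distance of each of its columns from the span of the others is distributed as $|\mathcal N(0,1)|$. With probability at least $1-\delta/4$, all these distances exceed $\delta/(4Q)$, and then $\sigma_{\min}(Y)\ge\delta/(4Q^{3/2})$. Thus $\Pr(\mathcal G)\ge1-\delta/2$.

Fix an entry $s$ of $Y$. Condition on all the other entries, and on the cell $\mathcal I_0$ that contains $s$ in a fixed grid of spacing $c_2m/\zeta$, with $c_2$ a small absolute constant. Suppose this conditioning is compatible with $\mathcal G$. The bound on $\sigma_{\min}$ then makes $(\mathcal I_0,0)$ $m$-small. The bound on the entries makes the conditional density of $s$ at most $e$ times the uniform density.

Apply (14) with $\delta'=\delta/(2eMQ)$ and take a union bound over the entries. With probability at least $1-\delta$, the event $\mathcal G$ holds and (14) holds for every entry and every $n$.

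Finally, a tangent vector $\Delta$ at $X^0$ is produced by the perturbation $\Delta(Y^TY)^{1/2}$ of $Y$. On $\mathcal G$, the moduli of its entries sum to at most $MQ\zeta\|\Delta\|$. Hence $\|\mathcal J_n\|_2$ is at most $MQ\zeta$ times the largest of the partial derivatives bounded in (14). Since $\log(MQ\zeta/|\mathcal I_0|)\le C(\ell+\log(M\kappa/\delta))$, the lemma follows. □

### E. Completing the Proof

Write $e_i=\rho^*-\rho^i$ and $\phi_i=f(\rho^i)/Q$. Both sequences are nonincreasing. The slopes of $f$ lie in $[-Qh,-Qh/\kappa]$, so

$$he_i/\kappa\le\phi_i\le he_i\le h.\tag{15}$$

We also have

$$\phi_i\le\gamma_i+g_i/\sqrt Q.\tag{16}$$

Indeed, split $H$ into its block-diagonal part with respect to $\Pi$ and the remainder $GX^T+XG^T$. The sum of the $Q$ largest eigenvalues is subadditive. For the first part it is at most $\operatorname{tr}\Lambda+Q\gamma=Q\gamma$, and for the second it is at most $\sqrt Qg$.

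**Lemma 5.** *If $e_{n+1}\ge\epsilon$, then*

$$\mathcal E\triangleq\sum_{i\le n}\frac{g_i^2}{\phi_i}\le CQ\log\frac\kappa\epsilon,\qquad \mathcal B\triangleq\sum_{i\le n}\frac{\beta_id_i}{\phi_i}\le C\big(\min\{Q-1,\kappa-1\}+Q\kappa h\big)\log\frac\kappa\epsilon .$$

*Proof.* We first show that

$$\sum_{i\le n}\frac{b_{i+1}d_i}{f(\rho^i)}\le C\log\frac\kappa\epsilon.\tag{17}$$

For $j\ge-1$, define $u_j$ by $f(u_j)=2^{-j}f(0)$, so that $u_0=0$. Put $r_j=u_j-u_{j-1}$. Convexity of $f$ gives $r_{j+1}\ge r_j/2$.

For every real $u$, evaluating the auxiliary objective at $X^{i+1}$ gives $f(u)\ge(\rho^{i+1}-u)b_{i+1}$. Therefore, if $\rho\in[\rho^i,\rho^{i+1}]\cap[u_j,u_{j+1}]$,

$$\frac{b_{i+1}}{f(\rho^i)}\le\frac{f(u_{j-1})}{(\rho-u_{j-1})f(u_{j+1})}=\frac4{\rho-u_{j-1}} .$$

Let $j_*$ be the first index with $u_{j_*}\ge\rho^*-\epsilon$. The slope bounds and $\rho^*>\epsilon$ give $1\le j_*\le\lceil\log_2(\kappa/\epsilon)\rceil$ and $r_0\ge\epsilon/\kappa$. Also $r_{j_*}\le1$. Integrating over $\rho$ bounds the left-hand side of (17) by

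$$4\sum_{j=0}^{j_*-1}\log\Big(1+\frac{r_{j+1}}{r_j}\Big)\le4\sum_{j=0}^{j_*-1}\log\frac{3r_{j+1}}{r_j}=4\log\frac{3^{j_*}r_{j_*}}{r_0}\le C\log\frac\kappa\epsilon .$$

This proves (17). The bound on $\mathcal E$ follows from $g_i^2\le b_{i+1}d_i$.

If $Q=1$, then $\mathcal B=0$. If $Q>1$, then $\beta_i\le b_i\le2b_{i+1}$, and (17) gives $\mathcal B\le C(Q-1)\log(\kappa/\epsilon)$. On the other hand, (9) and (15) give

$$\mathcal B\le(\kappa-1+C_1Q\kappa h)\sum_{i\le n}\frac{d_i}{e_i}\le(\kappa-1+C_1Q\kappa h)\log\frac1\epsilon .$$

Taking the smaller bound completes the proof. □

*Proof of Theorem 1.* We work on the event of Lemma 4, with $\ell$ to be chosen depending only on $\vartheta$. This event does not depend on $\epsilon$. Fix $n_*$ with $e_{n_*+1}\ge\epsilon$, and let $\mathcal E,\mathcal B$ be the sums of Lemma 5 up to $n_*$. We bound $n_*$. Define

$$\nu_i=\max\{\gamma_i,\phi_i/2\}\le2h,\qquad V_n=\sum_{i<n}\nu_i,\qquad U_n=\sum_{i<n}i\beta_id_i .$$

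For $n\le n_*$, the Cauchy–Schwarz inequality gives $L_n\le\sqrt{2V_n\mathcal E}$. Hence

$$e^{C\ell}\kappa L_n\le V_n/\ell+e^{C'\ell}\kappa^2\mathcal E$$

for an absolute constant $C'$. Combining Lemmas 3, 4 and 5 yields

$$n\gamma_n\le\Psi_n\triangleq\theta V_n+4U_n+\Xi\qquad(n\le n_*),\tag{18}$$

where

$$\theta=C\frac{\log\ell}\ell,\qquad\Xi=e^{C\ell}\Big(Q\kappa^2\log\frac\kappa\epsilon+\log\frac M\delta\Big).$$

If $\gamma_n=0$, then (18) is trivial. Choose $\ell$ so that $\theta\le\vartheta/8$.

We next replace $\gamma_n$ by $\nu_n$ in (18). Call an index $i$ *slow* if $g_i\le\sqrt Q\phi_i/2$. At a slow index, (16) gives $\gamma_i\ge\phi_i/2$. At any other index, $\phi_i\le4g_i^2/\phi_i$. Let $n'$ be the last slow index not exceeding $n$, or $0$ if there is none. Since $\phi_i$ is nonincreasing and $\Psi_n$ is nondecreasing,

$$n\phi_n\le n'\phi_{n'}+\sum_{n'<i\le n}\phi_i\le2\Psi_n+4\mathcal E .$$

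After enlarging the constant in $\Xi$, we therefore have

$$n\nu_n\le\Psi_n\qquad(n\le n_*).\tag{19}$$

For $1\le n\le n_*$, this gives

$$\Psi_{n+1}-\Psi_n=\theta\nu_n+4n\beta_nd_n\le\Psi_n\Big(\frac\theta n+8\frac{\beta_nd_n}{\phi_n}\Big).$$

Put $n_0=\lceil\Xi/h\rceil$. The bounds $\nu_i\le2h$, $\beta_i\le h$ and $\sum_id_i\le1$ show that $\Psi_{n_0}\le7hn_0$. If $n_*\ge n_0$, multiplying the one-step bounds gives

$$\Psi_{n_*}\le Chn_0\,(n_*/n_0)^\theta e^{8\mathcal B}.$$

By (15) and (19), $\Psi_{n_*}\ge n_*h\epsilon/(2\kappa)$. Hence, whether or not $n_*\ge n_0$,

$$n_*\le n_0\Big(C\frac\kappa\epsilon e^{8\mathcal B}\Big)^{1/(1-\theta)} .$$

Now $1/(1-\theta)\le1+\vartheta/4$. Since $Q\kappa h\le c\vartheta$, Lemma 5 gives, for small $c$,

$$\frac{8\mathcal B}{1-\theta}\le\Big(C\min\{Q-1,\kappa-1\}+\frac\vartheta4\Big)\log\frac\kappa\epsilon .$$

The factor $\log(\kappa/\epsilon)$ in $\Xi$ is at most $C_\vartheta(\kappa/\epsilon)^{\vartheta/4}$. Thus $n_*+1<T(\epsilon)$ for a suitable $C_\vartheta$, which proves (3). Almost sure convergence follows because $\delta$ is arbitrary. □

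## Appendix B: Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* We keep the normalization of Appendix A. The matrix $H^*=A-\rho^*B$ has eigengap $\eta h$, with $\eta\le2$. Suppose $e=\rho^*-\rho\le\eta/(8Q)$. By Weyl's inequalities, the corresponding gap $\chi$ of $H=H^*+eB$ is at least $7\eta h/8$. Also $f=f(\rho)\le Qhe\le\eta h/8$.

We use Temple's argument on the $Q$-th exterior power. The additive compound $H^{[Q]}$ has as eigenvalues the sums of $Q$ eigenvalues of $H$ with distinct indices. Its two largest are $f$ and $f-\chi$, so

$$(H^{[Q]}-f)(H^{[Q]}-f+\chi)\succeq0 .$$

The wedge product $x$ of the columns of $X$ is a unit vector with $\langle x,H^{[Q]}x\rangle=0$ and $\|H^{[Q]}x\|^2=g^2$. Hence $g^2\ge f(\chi-f)\ge\frac34\eta hf$. By Lemma 1 and (15),

$$d\ge\frac{g^2}{Qh}\ge\frac{3\eta h}{4\kappa}\,e ,$$

which proves the first claim. For the second, put $\Pi^*=X^*X^{*T}$. The eigengap gives

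$$Qhe\ge be=\operatorname{tr}\big(H^*(\Pi^*-\Pi)\big)\ge\frac{\eta h}2\|\Pi-\Pi^*\|^2 . \qquad\square$$

*Proof of Proposition 1.* We return to the original scaling.

(a) The required accuracy implies $\|U^TX^i\|^2\ge Q/2$. Since $\mathbb E\|U^TX^0\|^2=Q^2/M$, we have $\|U^TX^0\|^2\le10Q^2/M$ with probability at least $0.9$. The matrix applied in (2) has one eigenvalue on the range of $U$ and another on its orthogonal complement. Their ratio is at most $1+Ch\epsilon$. One iteration multiplies $\|U^TX^i\|$ by at most this ratio, which gives the bound.

(b) In the algorithms of [1], a node that is not updating only multiplies its block on the right. Until its first update, the columns of $X_k^i$ therefore lie in the column space of $X_k^0$. Let $P_k$ project onto that space. Each node that has updated can contribute at most $\|U_k\|^2=Q/K$ to the squared norm of the projection of $U$ onto the available subspace. Hence

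$$\varrho(X^i)-1=\frac{\|U^TX^i\|^2}Q\le\frac iK+\frac1Q\sum_k\|P_kU_k\|^2 .$$

Each $P_k$ projects onto a uniformly distributed $Q$-dimensional subspace of $\mathbb R^{40Q}$, so the last term has mean $1/40$. It is at most $1/4$ with probability at least $0.9$, which proves the sequential bound. The bound for S-DTRO is Theorem 1 with $\kappa=\vartheta=1$, $\epsilon=1/20$ and $\delta=0.1$. □
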